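# Tight Consistency–Robustness Trade-offs for Online Bounded Allocation with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Bounded Allocation, each arriving item interests at most $d$ buyers with limited budgets. Kevi and Nguyễn gave an algorithm that also uses a predicted buyer for each item, and left the tightness of its guarantees open. We determine the optimal robustness for every $d$ and every consistency $c\ge 0.93$. For $d=3$ the range extends to $c\ge 43/54\approx0.796$. The optimum is the value of an explicit linear program. For the remaining values of $c$, we give a closed-form guarantee that joins $(1,1/2)$ to the optimal prediction-free ratio $1-(1-1/d)^d$. Budgets and prices are arbitrary, and the predictions may be infeasible.

## 1 Introduction

Online bipartite matching is the basic model for selling advertisement slots as they appear. Its best competitive ratio is $1-1/e$ (Karp, Vazirani and Vazirani, 1990). Often, however, each slot interests only a few advertisers. When there are at most $d$ of them, the water-filling algorithm of Buchbinder, Jain and Naor (2007) achieves the optimal ratio $C(d)=1-(1-1/d)^d$.

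Predictions offer another way past worst-case bounds (Lykouris and Vassilvitskii, 2018). An algorithm should earn almost as much as the prediction, and should remain competitive when the prediction is poor. Kevi and Nguyễn (2023) combined the two settings. In this paper we ask how the best possible trade-off depends on $d$.

### 1.1 Model and Problem

**Online Bounded Allocation.** Buyer $i$ has a budget $B_i>0$. Item $j$ arrives with a price $b_j$, a set $S_j$ of at most $d$ interested buyers, and a prediction $\mathrm{pred}(j)\in S_j\cup\{0\}$, where $0$ means "do not sell". The bound $d\ge2$ is known. The algorithm irrevocably sells fractions of the item to buyers in $S_j$, within their budgets, to maximize revenue.

**Learning augmented algorithms.** Let $\mathcal A$, $\mathcal P$ and $\mathcal O$ be the revenues of the algorithm, the prediction and the fractional optimum. An infeasible prediction has $\mathcal P=0$. An algorithm *achieves* $(c,r)$ if it is $c$-consistent and $r$-robust, that is, if $\mathcal A\ge\max\{c\mathcal P,r\mathcal O\}$ on every instance. For randomized algorithms, $\mathcal A$ is the expected revenue. Let $r_d(c)$ be the supremum of the $r$ for which $(c,r)$ is achievable.

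**Notation.** We write
$$\varepsilon=1-c,\qquad \rho=1-r,\qquad q=1-1/d,\qquad p=1-2/d,$$
with $0^0=1$. One-sided derivatives are denoted by $f'_-$ and $f'_+$. We use two convex piecewise linear functions on $[0,1]$.

- The function $\psi(x)=\max_{0\le k<d}q^k(x+k/d)$ interpolates the values $\psi(1-k/d)=q^k$. It satisfies $x\le\psi(x)\le\psi'_-(x)\le1$. Its inverse is $\varphi$.
- The function $\chi$ interpolates the values $\chi(q^k)=(1+p^k)/2$, with $\chi(0)=1/2$. Its slope on $[q^{k+1},q^k]$ is $(p/q)^k$.

Both functions are the identity on $[q,1]$. For $x\le q$,
$$\psi(x)=q\,\psi(x+1/d),\qquad d\,\chi(x)=(d-2)\,\chi(x/q)+1.\tag{1}$$

### 1.2 Our Approach and Contributions

At consistency $1-\eta$, Kevi and Nguyễn obtain robustness
$$\Bigl(\tfrac1{C(d)}+(1-\eta)(1-f_d(\eta))\Bigr)^{-1},\qquad\text{where } f_d=\frac{\psi-q^d}{C(d)}.$$
We improve on this in three steps.

In Section 2 we achieve, for every $d$ and $k=1,\dots,d$, the pair
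$$c=2-\frac kd-q^k,\qquad r=1-q^k+\chi(q^k)-\chi(1-c).\tag{2}$$

In Section 3 we define a program with value $\bar r_d(c)$ and prove $r_d(c)\le\bar r_d(c)$.

In Section 4 we prove our main result:
$$r_d(c)=\bar r_d(c)\quad\text{for every }d\text{ and every }c\ge0.93,\text{ and for }d=3\text{ and }c\ge 43/54.$$
In particular, $r_d(c)=2-c-\chi(1-c)$ whenever $c\ge1-1/d^2$. For $d\ge3$ the optimal trade-off therefore has infinitely many linear pieces. The table compares the robustness guarantees for $d=3$.

| Consistency | $1$ | $8/9$ | $43/54$ |
|---|---|---|---|
| Kevi and Nguyễn | 0.413 | 0.445 | 0.473 |
| Averaging the pairs $(1,\frac12)$ and $(C(3),C(3))$ | 0.5 | 0.576 | 0.640 |
| This paper (optimal) | 0.5 | 0.610 | 0.674 |

The main idea is to let the two guarantees share their reserves. A primal-dual analysis that treats buyers separately must protect the consistency of all $d-1$ buyers who were not predicted for an item. If the optimum sells the item to one of them, that part of the budget poses no further threat to robustness, so later predictions for it can simply be followed. If the optimum agrees with the prediction, there is robustness to spare. We capture this exchange with a potential that is convex in the relative weight of the two objectives. A minimax argument then gives one allocation that is safe for all weights at once.

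### 1.3 Related work

Mahdian, Nazerzadeh and Saberi (2012) and Spaeh and Ene (2023) studied ad allocation with unreliable advice. Jin and Ma (2022) found the tight trade-offs for two-stage matching, which in the unweighted case is the line $c+r=3/2$. The same line is the answer for $d=2$, a case we include only for completeness.

The closest work is by Choo, Jin and Shin (2025). For unit budgets and unit prices, their algorithm PAW achieves
$$\bigl(1-(1-\lambda)e^{\lambda-1},\ 1-(1-\lambda+\lambda^2/2)e^{\lambda-1}\bigr),\qquad\lambda\in[0,1].$$
They also derive a numerical upper bound from two adversaries that share a first phase. Our hard instance adapts that construction to bounded degree. Lindermayr, Megow and Paul (2026) achieve $c=1+r+\ln(1-r)$ for the more general fractional AdWords problem, using reserve accounts and safety curves related to our schedules. These results do not exploit a degree bound, and they do not match the known upper bounds. Degree bounds without predictions were studied further by Naor and Wajc (2018) and Cohen and Peng (2023).

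We borrow three other ideas. The function $\psi$ is a rescaling of the potential of Buchbinder, Jain and Naor. Charging an item to the lowest part of a budget resembles the free-disposal analysis of Feldman et al. (2009). The use of minimax to maintain many inequalities follows Blackwell (1956).

## 2 An Algorithm with Predictions for Every Degree Bound

We cut every item into pieces of price at most $\min_iB_i$ and process the pieces in turn. This changes neither $\mathcal P$ nor $\mathcal O$. Items with no interested buyer are discarded.

**Formulation.** Think of a budget as a collection of infinitesimal cells, each filled to some level. A schedule assigns to each level a consistency reserve $v$ and a robustness reserve $W$.

Formally, a *schedule* for $(c,r)$ consists of:

- a threshold $s\in[0,q]$;
- a continuous nondecreasing function $v:[0,1]\to[\varepsilon,1]$ with $v(0)=\varepsilon$;
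- a function $W(y,\omega)\in[\rho,1]$ of $y\in[0,1]$ and $\omega>0$, with $W(0,\cdot)=\rho$, that is nondecreasing and lower semicontinuous in $y$ and nonincreasing in $\omega$.

Put $P(y,\mu)=v(y)+\int_0^\mu W(y,\omega)\,d\omega$. We impose three conditions.

**(S1)** On $[s,1]$, $W$ is a continuous function $W(y)$ of $y$ alone. On $[q,1]$, $v(y)=W(y)=y$.

Call $(y',D)\in[0,1]^2$ a *step* from $y$ if
$$(d-1)y'+D=dy+1\qquad\text{and}\qquad\psi(D)\ge W(\max\{s,y'\}).$$
A step shares one unit among $d$ cells of level $y$, raising the predicted cell to $D$ and the others to $y'$. Note that $y'\ge y/q$.

**(S2)** Every $y\in[s,q)$ has a step with
$$(d-1)v(y')\le d\,v(y)\qquad\text{and}\qquad(d-2)W(y')+\psi(D)\le d\,W(y).$$

**(S3)** For every $y<s$ and $\mu>0$, there is a step with
$$(d-2)P(y',\mu)+v(y')+\mu\psi(D)\le d\,P(y,\mu).$$

**Lemma 1.** *Every schedule has $W\ge\psi$ on $[s,1]$.*

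*Proof.* We prove the claim for $y\ge q^k$ by induction on $k$; the point $y=0$ then follows by continuity. The claim holds on $[q,1]$. For $y<q$, take the step of (S2). By (1), convexity and the induction hypothesis,
$$\psi(y)=q\,\psi(qy'+D/d)\le q^2W(y')+\frac{q\,\psi(D)}d=pW(y')+\frac{\psi(D)}d-\frac{\psi(D)-W(y')}{d^2}\le W(y).\qquad\blacksquare$$

Each cell has a *type* $\theta=(y,w)$, consisting of an *index* $y$ and a *weight* $w$, which is a function of $\omega$. The type determines a *level* $\ell(\theta)\le y$.

- If $y<s$, then $w=W(y,\cdot)$ and $\ell(\theta)=y$.
- If $y\ge s$, then $w$ is any constant in $[W(s),W(y)]$, and $\ell(\theta)=y-\varphi(W(y))+\varphi(w)$.

Weights are totally ordered pointwise. We identify a type with the point $(y,0)$ in the first case and with $(y,w-W(s))$ in the second. The types then form a compact set, on which $\ell$ is continuous and each $w(\omega)$ is lower semicontinuous.

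A *state* records, for each buyer, the revenue $X_i$ collected so far and a measure $m_i$ of mass $B_i$ on the types. Let $L_i(\omega,\beta)$ be the integral of $w(\omega)-\rho$ over the mass $\beta$ of lowest weight in $m_i$. Equivalently,
$$L_i(\omega,\beta)=\max_\tau\Bigl\{\tau\beta-\int(\tau+\rho-w(\omega))^+\,dm_i\Bigr\}.$$
Thus $L_i$ is nonnegative and nonincreasing in $\omega$. It is also convex and weakly lower semicontinuous in $m_i$.

Let $O$ range over the feasible allocations of the pieces seen so far, and let $O_i$ be the spending of buyer $i$ in $O$. With $\mathcal A=\sum_iX_i$, define
$$\Gamma(\omega)=\mathcal A-\max_O\sum_i\bigl(rO_i+L_i(\omega,B_i-O_i)\bigr),$$
$$\Phi(\mu)=\mathcal A-\sum_i\int(v(y)-\varepsilon)\,dm_i+\int_0^\mu\Gamma(\omega)\,d\omega .$$
Since $\Gamma$ is nondecreasing, $\Phi$ is convex in $\mu$. It is concave in the state, and upper semicontinuous in the state by Fatou's lemma.

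Let $A_i$ be the total price of the pieces predicted for buyer $i$ so far. The state is *safe* if:

- (a) $X_i\le\int\ell\,dm_i$ for every $i$;
- (b) the types of index $1$ have $m_i$-mass at least $\min\{A_i,B_i\}$, for every $i$;
- (c) $\Phi(\mu)\ge0$ for every $\mu>0$.

**Algorithm.** The algorithm maintains a safe state.

> **Algorithm 1** (given a schedule).
> Start with $X_i=0$ and all mass on the type $(0,\rho)$.
> For each piece of price $b$ of item $j$:
> 1. Find amounts $x_i\ge0$ for $i\in S_j$, with $\sum_ix_i\le b$, and new measures $m_i$, such that the state with revenues $X_i+x_i$ is safe.
> 2. Sell the fraction $x_i/b$ of the piece to buyer $i$.

Step 1 is a convex feasibility problem over measures. We study its competitive guarantees and make no claim about running time.

**Analysis.** The initial state is safe. We first show that safety gives both guarantees, and then that Step 1 always has a solution.

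**Lemma 2.** *A safe state respects the budgets and satisfies $\mathcal A\ge c\mathcal P$ and $\mathcal A\ge r\mathcal O$.*

*Proof.* Levels are at most $1$, so (a) gives $X_i\le B_i$. Letting $\mu\to0$ in (c) and using (b) gives
$$\mathcal A\ge(1-\varepsilon)\sum_i\min\{A_i,B_i\}\ge c\mathcal P.$$
Finally, $\Gamma(\omega)\le\mathcal A-r\mathcal O$ for all $\omega$, so letting $\mu\to\infty$ gives $\mathcal A\ge r\mathcal O$. ∎

For the next two lemmas, fix $\mu>0$ and $\nu\in[0,1+\mu]$. The *score* of a type is
$$g(y,w)=\nu\,\ell(y,w)-v(y)-\int_0^\mu w(\omega)\,d\omega.$$
It attains a maximum $g^*$.

**Lemma 3.** *There are types $\theta'=(y',u)$ and $(1,\pi)$ with $\pi\ge u$ and*
$$(d-1)\bigl(g^*-g(\theta')\bigr)+\bigl(g^*-g(1,\pi)\bigr)\le1-\nu+\int_0^\mu u\,d\omega.$$

*Proof.* Let $\theta=(y,w)$ have score $g^*$, and put $\xi=(d-1)\ell(\theta')+\varphi(\pi)-d\,\ell(\theta)$. The claim is equivalent to
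$$(d-1)v(y')-d\,v(y)+\int_0^\mu\bigl((d-2)u+\pi-dw\bigr)\,d\omega\le\nu(\xi-1).\tag{3}$$

*Case 1: $y<s$.* Take the step of (S3), with $u=W(y',\cdot)$ and $\pi=\psi(D)$. Then $\xi=1$, and (3) is (S3).

*Case 2: $s\le y<q$.* Take the step of (S2), write $W'=W(y')$, and set
$$u=\min\{W',\,w/q\},\qquad \pi=\min\{\psi(D),\,dw-(d-2)u\}.$$
Then $w\le u\le\pi$, and the left side of (3) is at most $0$. It remains to show that $\xi\ge1$.

Let $w_1=pW'+\psi(D)/d$, so that $qW'\le w_1\le W(y)$. View $\xi$ as a continuous function of $w$. It equals $1$ at $w=W(y)$, and it is nonincreasing:

- For $w\ge w_1$, both $u$ and $\pi$ are constant.
- For $qW'\le w\le w_1$, its derivative is $d\varphi'(\pi)-d\varphi'(w)\le0$, because $\varphi$ is concave.
- For $w\le qW'$, we have $u=\pi=w/q$, and $\xi$ is constant by (1).

*Case 3: $y\ge q$.* Take $y'=1$ and $u=\pi=\min\{1,w/q\}$. If $w\le q$, then $\xi=1$ and the left side of (3) is $d-1-dy\le0$. If $w>q$, then $\xi-1=d-1-dw<0$. Since $y\ge w$, the left side is then at most $(1+\mu)(\xi-1)\le\nu(\xi-1)$. ∎

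**Lemma 4.** *The type $\theta'$ in Lemma 3 can be chosen so that every type can be replaced in each of the following ways, without decreasing its index, level or weight:*

1. *by a type of weight at least $u$, losing at most $g^*-g(\theta')$ in score;*
2. *by a type of index $1$ and weight at least $\pi$, losing at most $g^*-g(1,\pi)$ in score.*

*Proof.* If $y'<s$, let $y''=y'$. Otherwise choose $y''\in[s,y']$ with $W(y'')=u$. If $\ell(\theta')<y''$, replace $\theta'$ by $(y'',u)$, whose score is no smaller. We may thus assume $\ell(\theta')\ge y''$.

For indices at least $s$, both level and score are the sum of a function of the index and a function of the weight. Now consider a type $(y,w)$.

For the first replacement, move to $\theta'$ if $y<y''$. If $y\ge y''$ and $w\ge u$, stay. In the remaining case $y,y'\ge s$, and we move to $(y,u)$. The loss equals $g(y',w)-g(y',u)\le g^*-g(\theta')$.

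For the second replacement, move to $(1,\pi)$ if $w\le\pi$. Otherwise $y\ge s$, and we move to $(1,w)$. The loss then equals $g(y,\pi)-g(1,\pi)\le g^*-g(1,\pi)$. By Lemma 1, neither move decreases the level. ∎

**Lemma 5.** *If the state is safe when a piece arrives, then Step 1 has a solution.*

*Proof.* The choices of amounts $x_i\in[0,B_i]$ for $i\in S_j$ and of new measures that satisfy (a) and (b) form a compact convex set. Consider
$$\Phi_{\rm new}(\mu)+\kappa\Bigl(b-\sum_ix_i\Bigr),\qquad\mu>0,\ \kappa\ge0.\tag{4}$$
This expression is concave and upper semicontinuous in the choice, and convex and continuous in $(\mu,\kappa)$. Under these hypotheses, the minimax theorem of Sion (1958) lets us exchange the maximum over choices with the infimum over $(\mu,\kappa)$. So it suffices to make (4) nonnegative for each fixed $(\mu,\kappa)$. Put $\nu=(1+\mu-\kappa)^+$.

Let $i^*=\mathrm{pred}(j)$, or any interested buyer if $\mathrm{pred}(j)=0$. On the types of index at least $s$, rearrange $m_{i^*}$ by pairing indices and weights in increasing order. This preserves both marginals and the constraint $w\le W(y)$, so it changes none of the quantities in (a)–(c).

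For $i\in S_j$, let $Z_i$ be the mass $b$ of lowest weight in $m_i$, with ties broken by lower index. Apply the second replacement of Lemma 4 to $Z_{i^*}$, and the first to every other $Z_i$. If $\nu>0$, let $x_i$ be the increase of $\int\ell\,dm_i$. Otherwise let $x_i=0$.

Condition (a) is preserved. So is (b): before the replacement, either $Z_{i^*}$ had no mass of index $1$, or all the mass of $m_{i^*}$ outside $Z_{i^*}$ had index $1$.

We now bound the change of $\Gamma$. Let $E_i(\omega)$ be the increase of $\int w(\omega)\,dm_i$. Take a feasible allocation in which buyer $i$ spends $O_i$ on earlier pieces and $o_i$ on the new one, and put $\beta=B_i-O_i$. For $i\in S_j$, the old lowest mass $\beta$ meets $Z_i$ in mass $\min\{\beta,b\}\ge o_i$. After the replacement, this common part has weight at least $u$. Removing mass $o_i$ from it shows that
$$L_i^{\rm new}(\omega,\beta-o_i)\le L_i^{\rm old}(\omega,\beta)+E_i(\omega)-o_i\bigl(u(\omega)-\rho\bigr).$$
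Since $r+\rho=1$ and $\sum_io_i\le b$, it follows that
$$\Gamma_{\rm new}(\omega)-\Gamma_{\rm old}(\omega)\ge\sum_i\bigl(x_i-E_i(\omega)\bigr)-b\bigl(1-u(\omega)\bigr).$$
Using $\kappa\ge1+\mu-\nu$, we find that (4) is at least
$$\Phi_{\rm old}(\mu)+\Bigl(\text{change of }\sum_i\int g\,dm_i\Bigr)+b\Bigl(1-\nu+\int_0^\mu u\,d\omega\Bigr).$$
At most $d-1$ buyers use the first replacement, so this is nonnegative by Lemmas 3 and 4. ∎

By Lemmas 2 and 5, every pair that has a schedule is achievable. Our first schedules have $s=0$.

**Lemma 6.** *Each pair in (2) has a schedule.*

*Proof.* Here $\varepsilon=q^k+k/d-1\in[0,q^k]$. For $0\le t\le k$, put
$$v_t=\varepsilon q^{-t},\qquad y_t=v_t-q^{k-t}+1-\frac{k-t}d,\qquad W_t=q^{k-t}-\chi(q^{k-t})+\chi(v_t).$$
For $t<k$, put $D_t=1-(k-1-t)/d$, so that $\psi(D_t)=q^{k-1-t}\ge W_{t+1}$. Direct substitution and (1) give
$$(d-1)y_{t+1}+D_t=dy_t+1,\qquad(d-1)v_{t+1}=dv_t,\qquad(d-2)W_{t+1}+\psi(D_t)=dW_t.$$

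We have $0=y_0<\dots<y_{k-1}\le q$ and $W_0=\rho$. Also $W_{t+1}\ge q^{k-1-t}-p^{k-1-t}/2\ge\psi(D_t)/2$, so the last recurrence shows that $W_t$ is nondecreasing. For $t\in\{k-1,k\}$, we have $v_t=y_t$ and $W_t=\chi(y_t)$.

On $[0,y_{k-1}]$, define $v$ and $W$ by linear interpolation of these values. On $[y_{k-1},1]$, set $v(y)=y$ and $W=\chi$.

For $y\in[y_{k-1},q)$, the step $(y/q,1)$ satisfies (S2) by (1). For $y\in[y_t,y_{t+1}]$ with $t\le k-2$, take the corresponding convex combination of $(y_{t+1},D_t)$ and $(y_{t+2},D_{t+1})$. On $[y_{t+1},y_{t+2}]$, the function $v$ is linear and $W$ is convex. On $[D_t,D_{t+1}]$, the function $\psi$ is linear. The combination is therefore a step satisfying (S2). ∎

**Theorem 1.** *For every $d\ge2$, each convex combination of the pairs (2) is achieved by a deterministic algorithm. The pair for $k=1$ is $(1,1/2)$, and the pair for $k=d$ is $(C(d),C(d))$.*

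*Proof.* Apply Lemmas 2, 5 and 6, and average the resulting allocations. ∎

An algorithm for a larger degree bound also handles a smaller one, so the limit $d\to\infty$ applies, up to an arbitrarily small loss, to every instance. If $k/d\to\eta$, then (2) tends to
$$\bigl(2-\eta-e^{-\eta},\ \ 1-\eta e^{-\eta}-\tfrac12(1-\eta)^2\bigr).$$
At this consistency, Lindermayr, Megow and Paul obtain robustness $1-e^{-\eta}$, which is smaller for $\eta<1$.

The limit also improves on PAW. For $0<a\le1/2$, the minimum of $\rho+a\varepsilon$ on the PAW curve is $(1-a)e^{2a-1}$. Our pair with $\eta=1-a$ gives $e^{a-1}-a^2/2$, which is smaller by $a^2/2-e^{a-1}\int_0^axe^x\,dx>0$.

## 3 An Upper Bound for Every Degree Bound

**Formulation.** The hard instance proceeds in rounds. In round $t$, an algorithm leaves a fraction $\delta_t$ of the predicted buyers' budgets unspent. For $y\ge0$ and $\delta=(\delta_t)_{t\ge0}$ with entries in $[0,1]$, define
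$$y_0=y,\qquad y_{t+1}=\frac{dy_t+\delta_t}{d-1},\qquad \zeta=y+\frac1d\sum_{t\ge0}q^t\delta_t,\qquad h=\frac1d\sum_{t\ge0}p^t\delta_t,$$
$$U(y,\delta)=\chi(\zeta)-\frac1d\sum_{t\ge0}p^t\bigl(1-\psi(1-\delta_t)\bigr),\qquad V(y,\delta)=\frac1d\sum_{t\ge0}p^t\max\{y_{t+1},\varepsilon\}.$$
Starting values $y>0$ are used only in Section 4, where $d\ge3$. There we extend $\chi$ to $[0,\infty)$ by allowing negative $k$, and its identity in (1) then holds for all $x\ge0$.

Both $U$ and $V$ are convex, continuous in the product topology, and nondecreasing in $y$. Our program is
$$\bar r_d(c)=1-\min\{U(0,\delta):\ V(0,\delta)\le\varepsilon\}.\tag{5}$$

Note that $\frac1d\sum_tp^t=\frac12$. Telescoping the recurrence, and using $\psi(x)\ge x$, gives
$$q^ty_t\uparrow\zeta,\qquad\frac1d\sum_tp^ty_{t+1}=y+h,\qquad V\ge y+h,\qquad U\ge\chi(\zeta)-h\ge\chi(y+h)-h.\tag{6}$$

**Analysis.** All budgets and prices in this section equal $1$. A *private* item interests a single buyer. The first lemma is the standard hard instance, started from nonzero spending.

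**Lemma 7.** *Consider a set of buyers whose size is divisible by $d^d$ and whose expected average spending is $D$. There is a random sequence of items without predictions, perfectly matchable to these buyers, after which their expected average spending is at most $D+1-\psi(D)$.*

*Proof.* Choose $k$ with $\psi(D)=q^k(D+k/d)$. Repeat the following $k$ times: split the remaining buyers into groups of $d$, offer one item to each group, and then remove a uniformly random member of each group. Finally, give each survivor a private item.

Each repetition raises the expected average of the remaining buyers by at most $1/d$. The final expected average over all the buyers is thus at most
$$\sum_{t<k}\frac{q^t}d\Bigl(D+\frac{t+1}d\Bigr)+q^k=D+1-q^k\Bigl(D+\frac kd\Bigr).\qquad\blacksquare$$

**Lemma 8.** *If $(c,r)$ is achievable, then there are $D_t,\hat y_t\in[0,1]$, with $\hat y_0=0$ and $(d-1)\hat y_{t+1}+D_t\le d\hat y_t+1$, such that*
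$$\sum_tp^t\bigl(D_t-c+\min\{\hat y_{t+1},\varepsilon\}\bigr)\ge0,\qquad\frac1d\sum_tp^t\bigl(D_t+1-\psi(D_t)+\hat y_{t+1}\bigr)\ge r.\tag{7}$$

*Proof.* Start with $n=d^{T+d}$ active buyers. In round $t<T$, split the $np^t$ active buyers into groups of $d$. Offer each group one item, predicted for its first member. Then deactivate the predicted buyer and a uniformly random other member, called the *spare*.

After round $t$, let $D_t$ be the expected average spending of its predicted buyers, and let $\hat y_{t+1}$ be that of the other members of its groups. Spares and survivors both have expected average $\hat y_{t+1}$. This gives the stated recurrence inequality. For rounds without items, set both values to $0$. We complete the instance in two ways.

In the first ending, for each round with $\hat y_{t+1}>\varepsilon$, every spare of that round receives a private item predicted for it. The prediction is feasible. On average, a predicted buyer and a spare of round $t$ together contribute at most $D_t-c+\min\{\hat y_{t+1},\varepsilon\}$ to $\mathcal A-c\mathcal P$.

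In the second ending, apply Lemma 7 separately to the predicted buyers of each round. The optimum can sell the earlier items to the spares and the new items to the predicted buyers. It thus earns at least $2$ per pair, while the algorithm earns at most $D_t+1-\psi(D_t)+\hat y_{t+1}$ on average.

The buyers who remain active contribute at most $np^T$. So (7) holds up to an error $O(p^T)$. Let $T\to\infty$ along a subsequence on which all coordinates converge. ∎

**Theorem 2.** *For all $d\ge2$ and $c\in[0,1]$,*
$$r_d(c)\le\bar r_d(c)\le2-c-\chi(1-c).$$
*The second inequality is an equality when $c\ge1-1/d^2$.*

*Proof.* Take the sequences of Lemma 8. Starting from $y_0=0$, define recursively
$$\delta_t=\min\{1-D_t,\ (d-1-dy_t)^+\}.$$
For each $t$, either $\delta_t=1-D_t$ or $y_{t+1}\ge1$. Hence $y_t\ge\hat y_t$ by induction. Since $D-\psi(D)$ is nondecreasing, (7) remains true with $1-\delta_t$ in place of $D_t$ and $\min\{y_t,1\}$ in place of $\hat y_t$.

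By (6) and the identity $\min\{y,\varepsilon\}=y+\varepsilon-\max\{y,\varepsilon\}$, the first inequality of (7) becomes $V(0,\delta)\le\varepsilon$.

If $\delta_t>0$, then $y_{t+1}\le1$. Positive values of $y_t$ grow geometrically, so $\delta$ has finite support. From its last nonzero entry onward, $y_{t+1}=\zeta q^{-t-1}$. Before that entry, both quantities are at most $1$. Therefore
$$\frac1d\sum_tp^t(y_{t+1}-1)^+=\frac1d\sum_tp^t(\zeta q^{-t-1}-1)^+=\chi(\zeta)-\frac12 .$$
The last equality holds because both sides vanish at $\zeta=0$ and have slope $(p/q)^k$ on $[q^{k+1},q^k]$. With (6), the second inequality of (7) now becomes $r\le1-U(0,\delta)$. This proves $r_d\le\bar r_d$.

Every feasible $\delta$ has $h\le\varepsilon$, so $U\ge\chi(h)-h\ge\chi(\varepsilon)-\varepsilon$. If $\varepsilon\le1/d^2$, the sequence $(d\varepsilon,0,0,\dots)$ is feasible and attains this value. ∎

## 4 An Optimal Algorithm for High Consistency

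We now turn an optimal solution of (5) into a schedule. In the lemmas of this section, $d\ge3$ and $\varepsilon>0$.

**Formulation.** Let $U'$ and $V'$ denote the values of $U$ and $V$ at $y_1$ and the shifted sequence $(\delta_1,\delta_2,\dots)$. By (1),
$$dU=(d-2)U'+\psi(1-\delta_0),\qquad dV=(d-2)V'+\max\{y_1,\varepsilon\}.\tag{8}$$
These recurrences have the form required by (S3).

**Analysis.** We first record a property of optimal sequences.

**Lemma 9.** *If $\delta_t<\delta_{t+1}$, then for small $\alpha>0$, adding $p\alpha$ to $\delta_t$ and subtracting $\alpha$ from $\delta_{t+1}$ preserves $h$, does not increase $V$, and strictly decreases $U$. If $\delta$ is nonincreasing, then $U'\ge U$.*

*Proof.* The change strictly decreases $\zeta$, because $p<q$. By convexity, it does not increase $\sum_tp^t\psi(1-\delta_t)$. It raises $y_{t+1}$ and lowers all the later, larger values, while their weighted sum is unchanged by (6). So $V$ does not increase, again by convexity.

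If $\delta$ is nonincreasing, then $\chi\ge1/2$ gives $U'\ge\psi(1-\delta_0)/2$. Now (8) yields $U\le U'$. ∎

The sequence $\delta=0$ is strictly feasible in (5). Hence each optimal $\delta^*$ has a *multiplier* $a\ge0$, meaning that it minimizes $U(0,\cdot)+aV(0,\cdot)$ over all sequences. By Lemma 9, $\delta^*$ is nonincreasing.

**Lemma 10.** *Let $\delta^*$ be optimal in (5), with multiplier $a$. Suppose that some $s\in[\varepsilon,q)$ satisfies*
$$\psi(1-\delta^*_0)\ge\chi(s)\qquad\text{and}\qquad a>1-\chi'_+(s).\tag{9}$$
*Then $(c,\bar r_d(c))$ has a schedule.*

*Proof.* Put $\rho=U(0,\delta^*)$, which is at most $1/2$. Throughout the proof we allow only sequences with $\psi(1-\delta_t)\ge\chi(s)$ for all $t$. They form a compact box that contains $0$ and $\delta^*$.

For $\omega>0$, let $\Pi(y,\omega)=\min_\delta(V+\omega U)$, and let $U_\omega(y)$ be the least value of $U$ among the minimizers. This is the right derivative in $\omega$ of the concave function $\Pi(y,\cdot)$, so it is nonincreasing in $\omega$. The sequence $0$ is the unique minimizer of $V$, and therefore $U_\omega(y)\le U(y,0)=\chi(y)$. Define
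$$F(y)=\max\{\rho,\,U_{1/a}(y)\},\qquad G(y)=\min\{U(y,\delta):V(y,\delta)\le\varepsilon\},$$
with $G=\infty$ when the set is empty. The schedule has threshold $s$ and
$$v(y)=\max\{y,\varepsilon\},\qquad W(y,\omega)=\max\bigl\{F(y),\ \min\{U_\omega(y),G(y)\}\bigr\}.$$
Then $\rho\le F\le W\le\chi$. Moreover $G(0)=\rho$ and $U_{1/a}(0)\le\rho$, so $W(0,\cdot)=\rho$.

*Monotonicity in $y$.* By compactness, $U_\omega$ and $G$ are lower semicontinuous. The function $G$ is nondecreasing because $U$ and $V$ are.

To treat $U_\omega$, let $\Pi_T$ be the minimum over sequences that vanish from position $T$ onward. We claim that $\Pi_T$ is convex in $y$, with slopes that are nondecreasing in $\omega$. This holds for $\Pi_0=V(y,0)+\omega\chi(y)$. By (8),
$$d\,\Pi_{T+1}(y,\omega)=\min_{(d-1)y'+D=dy+1}\Bigl\{(d-2)\Pi_T(y',\omega)+\max\{y',\varepsilon\}+\omega\psi(D)\Bigr\},$$
where $y'\ge0$ and $\varphi(\chi(s))\le D\le1$. This is the infimal convolution of a convex function of $(d-1)y'$ and a convex function of $D$. Its slopes are obtained by merging their slopes in increasing order. Raising $\omega$ does not lower the slopes of either function, so it does not lower the merged slopes. This proves the claim.

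Letting $T\to\infty$, we see that $\Pi(y,\omega')-\Pi(y,\omega)$ is nondecreasing in $y$ whenever $\omega'>\omega$. Hence $U_\omega$ and $W$ are nondecreasing in $y$.

*Conditions (S1) and (S2).* For $y\ge s$, (6) gives
$$V=y+h,\qquad U\ge\chi(y)-(1-\chi'_+(s))\,h.$$
By (9), the sequence $0$ is then the unique minimizer of $V+U/a$. So $F(y)=W(y,\omega)=\chi(y)$, which gives (S1). The step $(y/q,1)$ gives (S2).

*Condition (S3).* Let $f(u)=\min\{V(y,\delta):U(y,\delta)\le u\}$, a convex nonincreasing function. For each $\omega$, the least minimizer of $\max\{f(u),\varepsilon\}+\omega u$ over $u\ge F(y)$ is $W(y,\omega)$. The minimum value thus has right derivative $W(y,\omega)$ in $\omega$. At $\omega=0$ it equals $v(y)$, since $y\le V(y,0)\le v(y)$. Consequently
$$P(y,\mu)=\min_\delta\bigl(\max\{V,\varepsilon\}+\mu\max\{U,F(y)\}\bigr).\tag{10}$$

Fix $y<s$ and $\mu>0$. Put $u=W(y,\mu)$, and let $\delta$ attain $f(u)$. Then $\delta$ also attains (10). Since $u\ge U_{1/a}(y)$, the function $f$ has a subgradient $-\omega$ at $u$ with $0\le\omega\le1/a$. If $\omega=0$, then $\delta=0$. If $\omega>0$, then $\delta$ minimizes $V+\omega U$ and has $U=u$.

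We check that $(y_1,D)$ is a step, where $D=1-\delta_0$. We have $\psi(D)\ge\chi(s)$, so this is immediate if $y_1\le s$ or $\delta_0=0$. Otherwise $y_1>s\ge\varepsilon$ and $\omega>0$. Lowering $\delta_0$ cannot improve $V+\omega U$, so
$$1\ge\psi'_+(D)\ge a+\chi'_-(\zeta)>1-\chi'_+(s)+\chi'_-(\zeta).$$
Note that $\chi'_+(s)\le p/q<q$. We draw two conclusions.

- Since $\zeta\ge qy_1>qs$, we have $\chi'_-(\zeta)\ge(p/q)\chi'_+(s)$. Thus $\psi'_+(D)>1-\chi'_+(s)/(d-1)>q$, which forces $D\ge q$.
- Since $\chi'_-(\zeta)<\chi'_+(s)\le p/q$, we have $\zeta\le q^2$, and so $y_1\le q$.

Hence $\psi(D)\ge q\ge\chi(y_1)$, as required.

Next we show that $U'\ge F(y_1)$. If $\delta=0$, then $U'=\chi(y_1)$ and we are done. Otherwise the shifted sequence minimizes $V+\omega U$ at $y_1$, by (8). So $U'\ge U_\omega(y_1)\ge U_{1/a}(y_1)$. Lemma 9 also gives $U'\ge U=u\ge\rho$.

By (10), it follows that $P(y_1,\mu)\le\max\{V',\varepsilon\}+\mu U'$. Moreover,
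$$(d-2)\max\{V',\varepsilon\}+v(y_1)\le d\max\{V,\varepsilon\}.$$
Indeed, this follows from (8) when $V'\ge\varepsilon$, and from $y_1\le V'$ when $V'<\varepsilon$. Combining these two bounds with the first identity of (8) gives (S3). ∎

**Lemma 11.** *The hypothesis of Lemma 10 holds for some optimal $\delta^*$ if $d=3$ and $\varepsilon\le11/54$, and also if $d\ge4$ and $\varepsilon\le0.07$.*

*Proof.* The calculations are in Appendix A. ∎

**Theorem 3.** *Let $c_2=3/4$, $c_3=43/54$, and $c_d=0.93$ for $d\ge4$. For every $d\ge2$ and $c\in[c_d,1]$,*
$$r_d(c)=\bar r_d(c),$$
*and a deterministic algorithm attains this robustness. In particular, $r_d(c)=2-c-\chi(1-c)$ for $c\ge1-1/d^2$.*

*Proof.* Theorem 2 gives the upper bound and the formula. If $d=2$ or $c=1$, Theorem 1 matches that bound. Otherwise Lemmas 10 and 11 provide a schedule, and Lemmas 2 and 5 show that Algorithm 1 attains the bound. ∎

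Under the hypothesis of Lemma 10, program (5) reduces to a finite linear program. If its constraint were slack, $\delta^*$ would minimize both $U$ and $U+aV$ with $a>0$. We may take $a$ to satisfy complementary slackness, as Appendix A allows, and then $V=\varepsilon$. Since $V\le\varepsilon/2+h$, this gives $\zeta\ge h\ge\varepsilon/2$. If $q^t<\zeta$, lowering $\delta_t$ decreases $U$ and does not increase $V$. So only the variables with $t\le d\ln(2/\varepsilon)$ can be nonzero.

## 5 Conclusion

For every degree bound, we have determined the optimal robustness at high consistency. For fixed $d\ge3$ and $\varepsilon\to0$, the result reads
$$r_d(1-\varepsilon)=\tfrac12+\varepsilon-\Theta(\varepsilon^{\gamma_d}),\qquad\gamma_d=\frac{\ln(1-2/d)}{\ln(1-1/d)}.$$

We have not determined $r_d(c)$ for $d\ge3$ and $C(d)<c<c_d$. There, Theorems 1 and 2 give lower and upper bounds. The constant $0.93$ comes from estimates that are uniform in $d$, and Lemma 10 proves optimality at any further point where (9) holds. The corresponding question for Ad-Auctions with at most $d$ bidders per item is also left open.

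## Appendix A. Proof of Lemma 11

Here $y=0$, and we write $\delta$ for $\delta^*$. Every nonincreasing sequence satisfies $\zeta\le2h$. Indeed, for the indicator of the first $k$ positions this says $1-q^k\le1-p^k$, and the general case follows by linearity.

### The case $d=3$

Take $s=4/9$, so that $\chi(s)=5/9=\psi(1/2)$ and $\chi'_+(s)=1/2$. We must show that $\delta_0\le1/2$ and $a>1/2$.

The sequence $\delta^\circ=(1/2,1/3,0,\dots)$ has $h=11/54$, $\zeta=13/54$, $\chi'(\zeta)=1/8$ and $U=47/144$. It minimizes $U+\frac{13}{24}h$. To see this, bound $\chi$ from below by its tangent at $13/54$. Up to a constant, the objective separates into positive multiples of
$$\psi(1-\delta_t)+\Bigl(\frac{13}{24}+\frac{2^t}8\Bigr)\delta_t,$$
and $\delta^\circ_t$ minimizes each of these terms.

Let $\delta$ minimize $U$ subject to $h\le\varepsilon$, with Lagrange multiplier $a$. If $\varepsilon=11/54$, take $\delta=\delta^\circ$ and $a=13/24$. For smaller $\varepsilon$, comparing the two Lagrangians gives $(a-\frac{13}{24})(\frac{11}{54}-h)\ge0$. In both cases $a\ge13/24$ and $h=\varepsilon$.

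By Lemma 9, $\delta$ is nonincreasing. Hence $y_1=\delta_0/2\ge h=\varepsilon$, and so $V=h$. Since $V\ge h$ for all sequences, $\delta$ is optimal in (5) with the same multiplier.

Suppose that $\delta_0>1/2$. Then $\delta_1<1/3$. Also $\zeta\le11/27<4/9$, so $\chi'_+(\zeta)\le1/4$. For small $\alpha>0$, subtract $\alpha$ from $\delta_0$ and add $3\alpha$ to $\delta_1$. This preserves $h$ and changes $U$ by at most $\frac\alpha3(\frac23-1+\frac14)<0$, a contradiction.

### The case $d\ge4$

Let $\delta$ be any optimal solution, with any multiplier $a$. Then $h\le\varepsilon\le0.07$. Define $s$ by $\chi(s)=5/8$, so that $\varepsilon<1/8\le s<q$. We will use $p/q^2=1-(d-1)^{-2}$.

*The second condition of (9).* If $q^{k+1}\le s<q^k$, then $p^k>1/4$. We have $q^5\le p^2$, because for $x=1/d\le1/4$,
$$p^2-q^5=x(1-6x+10x^2-5x^3+x^4)>0.$$
Hence $\chi'_+(s)=(p/q)^k\ge p^{3k/5}>4^{-3/5}>0.43$.

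Let $z=\chi'_+(\zeta)$. Raising $\delta_t$ cannot improve $U+aV$. So whenever $\delta_t<1$,
$$1-\delta_t\le\psi'_-(1-\delta_t)\le a+(q/p)^tz.$$
The outer inequality also holds when $\delta_t=1$. Summing it with weights $p^t/d$ gives $1-a\le2h+2z$.

We claim that $z\le\zeta$. If $\zeta=0$, then $z=0$. Otherwise $\zeta\le0.14<q^d$, so $q^{k+1}\le\zeta<q^k$ for some $k\ge d$. Then
$$z=q^k(p/q^2)^k\le q^ke^{-1/(d-1)}\le q^{k+1}\le\zeta.$$
Therefore $1-a\le6h\le0.42<\chi'_+(s)$.

*The first condition of (9).* Suppose that $\psi(1-\delta_0)<5/8$, and put $N=d\delta_0$. By convexity, $\psi(1-\delta_0)\ge q^N$. Also $1/\ln(1/q)\ge\sqrt{d(d-1)}\ge d-0.55$ and $\ln(8/5)>0.47$. Thus
$$N>N_0:=0.47d-0.26>1.$$

Let $1\le t\le d-2$ and $\delta_t<1$. For small $\alpha>0$, subtracting $\alpha$ from $\delta_0$ and adding $\alpha q^{-t}$ to $\delta_t$ preserves $\zeta$ and does not increase $V$. By optimality, $\psi'_+(1-\delta_0)\ge(p/q)^t\psi'_-(1-\delta_t)$. Since $(p/q^2)^t\ge1-t/(d-1)^2>q$, this implies
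$$q^{\lceil N\rceil-1}>q^{t+1+\lfloor d\delta_t\rfloor}.$$
Hence $d\delta_t\ge N-1-t$. The same bound is trivial if $\delta_t=1$ or $t\ge d-1$. It follows that
$$d^2h\ge1+H(N_0),\qquad\text{where } H(u)=\sum_{t\ge0}p^t(u-1-t)^+.$$

For integer $u\ge1$, the inequality $p^t\ge1-2t/d$ gives $H(u)\ge\binom u2-\frac2d\binom u3$. The function $H$ is linear between integers, and the cubic on the right is convex for $u\le d/2+1$. So the bound also holds at $u=N_0$. With $x=1/d\le1/4$, we obtain
$$
\begin{aligned}
h&\ge x^2+\tfrac12(0.47-0.26x)(0.47-1.26x)\bigl(1-\tfrac23(0.47-2.26x)\bigr)\\
&\ge x^2+\tfrac12(0.22-0.72x)(0.686+1.5x)\\
&\ge0.0754-0.082x+0.46x^2>0.071 .
\end{aligned}
$$
This contradicts $h\le0.07$. ∎
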